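# A Short Proof for a Deterministic and Polynomial Modified Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that a deterministic modified perceptron algorithm solves a system $Ax>0$ of margin $\rho>0$ in $O(mn^3\log(2/\rho))$ real arithmetic operations, square roots included. Here $m$ is the number of constraints and $n$ is the dimension. This gives the bound $O(mn^3\log n\log(1/\rho))$ stated by Barr, by a simpler algorithm and without the factor $\log n$. The algorithm contracts the space slightly after each perceptron update and restarts after every $16n^2$ updates.

## 1 A Modified Perceptron Algorithm and Its Analysis

### 1.1 Historical Background

Rosenblatt's Perceptron Algorithm [14] looks for a vector $x$ with $Ax>0$, where $A$ is a real $m\times n$ matrix with nonzero rows $a_1,\dots,a_m$. We treat the rows as column vectors in $\mathbb R^n$.

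**Algorithm 1.1** *The Perceptron Algorithm*

*Input:* An $m\times n$ matrix $A$ with nonzero rows.

*Output:* A vector $x$ with $Ax>0$, if one exists.

1. Set $x=0$.
2. While some row $a$ has $a\cdot x\le0$, set $x\leftarrow x+a/\|a\|$.
3. Output $x$.

Its running time is governed by the *margin*
$$\rho=\max_{\|z\|=1}\ \min_i\ \frac{a_i\cdot z}{\|a_i\|}\ \le\ 1,$$
which is positive exactly when $Ax>0$ is solvable. In that case Novikoff [11] showed that at most $1/\rho^2$ updates are made, his key observation being that an update adds at most $1$ to $\|x\|^2$. Since $\rho$ can be exponentially small in the size of the input, this bound is not polynomial.

Throughout, time is the number of arithmetic operations, comparisons and square roots on real numbers. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

#### 1.1.1 Modified Perceptron Algorithms

Dunagan and Vempala [7] alternated perceptron phases with linear changes of coordinates, called rescalings. Their algorithm is randomized and runs in time $O(mn^4\log n\log(1/\rho))$. Betke [2] gave a deterministic rescaling for a related relaxation method.

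The main theorem of Barr [1, Theorem 1.3] gives a deterministic modified perceptron algorithm with running time $O(mn^3\log n\log(1/\rho))$. His algorithm runs $2n$ parallel tracks, each with a perceptron phase, a rescaling phase and a "wiggle" phase taken from [3].

Later algorithms are simpler.

- Peña and Soheili [13] gave a deterministic algorithm that makes $O(n^5\log(1/\rho))$ perceptron updates.
- Hoberg and Rothvoss [10], and independently Dadush, Végh and Zambelli [6], rescale at the end of a phase along all the rows used in it. With plain updates they need $O(n^3\log(1/\rho))$ steps. To reach time $O(mn^3\sqrt{\log m}\,\log(1/\rho))$ they use an accelerated method, such as the smoothed perceptron, which has its own convergence proof.
- Ene, Nguyen, Nguyen and Vladu [8] need only $O(n^2\log(2n/\rho))$ plain updates, and also treat margin zero. Their algorithm is randomized. It uses a randomly signed sum of rows, an acceptance test and a rank-two rescaling. Chu and Zhang [5] obtained a related method independently.

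#### 1.1.2 Other Methods

Changing the metric after every step is an old idea. It appears in Shor's space dilation [15], in the ellipsoid method (see [9]) and in the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [4]. The ellipsoid method solves our problem in $O(n^2\log(2/\rho))$ iterations, and cutting-plane methods need fewer (see [12]). We therefore claim no new complexity bound for linear feasibility. Our contribution is a simple perceptron algorithm with a short proof.

### 1.2 A Simpler Route to Barr's Theorem

We prove Barr's theorem in the form announced in the abstract of [1]: there is a deterministic modified perceptron algorithm with the stated running time. The algorithm is Algorithm 1.2 below, which has only one kind of step. Its analysis uses Novikoff's observation and the triangle, Cauchy–Schwarz, Bernoulli and Hadamard inequalities. It needs no acceleration, no search for a rescaling direction and no computation of enclosing ellipsoids.

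We make no claim about the particular $2n$-track procedure of [1], whose published analysis has a gap. The proof of [1, Theorem 1.2] asserts $\|z'\|\le 3/4$ for $z'=z+\alpha(z\cdot v)v$, where $z$ and $v$ are unit vectors and $|\alpha|\le1/2$. But $\|z'\|\ge1-|z\cdot v|/2$, so this fails when $|z\cdot v|<1/2$, which the hypothesis $z\cdot v\ge1/\sqrt n$ permits for $n>4$. The faster randomized bound of [1, Corollary 1.1] is a separate statement and is not treated here.

#### 1.2.1 How to Rescale

Suppose the perceptron has added up $N$ unit rows $u_1,\dots,u_N$. Their sum has length at most $\sqrt N$. For a unit solution $z$, the numbers $u_t\cdot z$ are therefore nonnegative and add up to at most $\sqrt N$. So stretching the solutions slightly along all the $u_t$ lengthens them very little. This idea comes from [6, 10]. Following the lengths of $n$ fixed solutions is also part of the analysis in [8].

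#### 1.2.2 How to Save a Factor $n$

Our change is to stretch along each $u_t$ as soon as it is used, carrying the perceptron vector into the new coordinates. A postponed stretch $I+\sigma\sum_t u_tu_t^T$ may have determinant as small as $1+\sigma N$. The $N$ immediate stretches $I+\sigma u_tu_t^T$ always have total determinant $(1+\sigma)^N$.

With $N=16n^2$ and $\sigma=1/(8n)$, the determinant grows by a factor of at least $4^n$, while no solution more than doubles in length. This can happen only about $\log_2(1/\rho)$ times.

### 1.3 The Algorithm and the Proof

**Algorithm 1.2** *The Modified Perceptron Algorithm*

*Input:* An $m\times n$ matrix $A_0$ with nonzero rows.

*Output:* A vector $y$ with $A_0y>0$, if one exists.

1. Set $A=A_0$ and $B=I$.
2. Set $x=0$.
3. Repeat $16n^2$ times:

   (a) If $Ax>0$, output $y=Bx$ and stop.

   (b) Take the first row $a$ of $A$ with $a\cdot x\le0$, and put
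   $$u=\frac a{\|a\|},\qquad T=I-\frac{uu^T}{8n+1}.$$

   (c) Set $x\leftarrow T(x+u)$, $\ A\leftarrow AT$ and $B\leftarrow BT$.
4. Return to step 2.

We call one execution of (b) and (c) an *update*, and the $16n^2$ updates of step 3 a *round*. From now on $\rho$ is the margin of the input $A_0$.

The matrix $T$ is symmetric. It multiplies $u$ by $8n/(8n+1)$ and fixes $u^\perp$. Hence it lengthens no vector, and
$$T^{-1}=I+\frac{uu^T}{8n},\qquad \det T^{-1}=1+\frac1{8n}.\tag{1}$$
At all times $A=A_0B$ with $B$ invertible. So the rows of $A$ stay nonzero, and any output satisfies $A_0y=Ax>0$.

**Proposition 1.1** *A run that stops after $t$ updates takes time $O(mnt)$.*

**Proof:** Computing $Ax$ and $AT=A-(Au)u^T/(8n+1)$ takes time $O(mn)$, and applying $T$ to a vector takes time $O(n)$. The matrix $B=T_1\cdots T_t$ need not be formed. We store the vectors $u$ and compute $y=T_1(T_2(\cdots T_tx))$ at the end, in time $O(nt)$. □

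**Lemma 1.1** *If $A_0z\ge0$, then a round at most doubles the length of $w=B^{-1}z$.*

**Proof:** Consider one update, and mark the new values with primes. We have $u\cdot x\le0$ by the choice of $u$, and $u\cdot w\ge0$ because $Aw=A_0z\ge0$. Since $x'=T(x+u)$ and $w'=T^{-1}w=w+\frac{u\cdot w}{8n}\,u$,
$$\|x'\|^2\le\|x+u\|^2\le\|x\|^2+1,$$
$$x'\cdot w'=x\cdot w+u\cdot w,$$
$$\|w'\|\le\|w\|+\frac{u\cdot w}{8n}.$$
By the last two lines, the quantity
$$\|w\|-\frac{x\cdot w}{8n}$$
never increases during a round. At the start of the round $x=0$, so it equals the initial length of $w$. At the end $\|x\|\le4n$ by the first line, so by Cauchy–Schwarz it is at least half the final length of $w$. □

**Lemma 1.2** *If $\rho>0$ and the algorithm completes $k$ rounds, then $2^k\le2/\rho$.*

**Proof:** Choose an orthonormal basis $e_1,\dots,e_n$ in which $e_1$ attains the margin, and let $Z$ be the matrix with columns $z_j=e_1+\rho e_j$. Then $\|z_j\|\le2$. Also $A_0z_j\ge0$, because $a\cdot z_j\ge\rho\|a\|-\rho\|a\|=0$ for every row $a$ of $A_0$. The coordinates of the $z_j$ in this basis form a triangular matrix with diagonal $1+\rho,\rho,\dots,\rho$, so $|\det Z|\ge\rho^n$.

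After $k$ rounds, (1) and Bernoulli's inequality $(1+\frac1{8n})^{8n}\ge2$ give
$$\det B^{-1}=\Big(1+\frac1{8n}\Big)^{16n^2k}\ge4^{kn}.$$
By Lemma 1.1, every column of $B^{-1}Z$ has length at most $2\cdot2^k$. A determinant is at most the product of its column lengths (Hadamard's inequality), so
$$(4^k\rho)^n\le|\det(B^{-1}Z)|\le(2\cdot2^k)^n.$$
Taking $n$th roots proves the lemma. □

The main theorem now follows.

**Theorem 1.1** *If $A_0$ has margin $\rho>0$, then the deterministic Algorithm 1.2 returns a vector $y$ with $A_0y>0$ after at most $16n^2\log_2(4/\rho)$ updates. Its running time is $O(mn^3\log(2/\rho))$, and in particular $O(mn^3\log n\log(1/\rho))$.*

**Proof:** By Lemma 1.2, at most $\log_2(2/\rho)$ rounds are completed, so the algorithm stops during the next one. It has then made at most $16n^2(\log_2(2/\rho)+1)$ updates. Proposition 1.1 gives the running time. □

The algorithm does not need to know $\rho$, and the proof holds whichever violated row is taken in step 3(b).

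#### 1.3.1 Reporting That No Solution Exists

For $\rho\le0$ the time bound in [1] is not finite or not defined, and Theorem 1.1 says nothing. A cut-off makes the algorithm answer on every input.

**Corollary 1.1** *Let $0<\rho_0\le1$ be given, and stop Algorithm 1.2 after $\lfloor\log_2(4/\rho_0)\rfloor$ rounds. For every $A_0$ with nonzero rows, in time $O(mn^3\log(2/\rho_0))$, it either returns $y$ with $A_0y>0$ or establishes that $\rho<\rho_0$.*

**Proof:** The cut-off exceeds $\log_2(2/\rho_0)$, so by Lemma 1.2 it cannot be reached when $\rho\ge\rho_0$. The time is counted as in Proposition 1.1. □

For an integer matrix of encoding length $L$, a positive margin is at least $2^{-4L}$ [6, Lemma 1.3 of the arXiv version]. With $\rho_0=2^{-4L}$, the second outcome therefore means that $A_0y>0$ has no solution.
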